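# Estimating Per-Class Gaussian Statistics under Instance-Dependent Label Noise: Clean-Label Rates at Small Overlap and a Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Statistic estimation methods for Label Noise Learning (LNL) recover the clean mean and covariance of each class by inverting a transition matrix. Under instance-dependent noise no single such matrix exists, and treating mislabeled examples as outliers leaves a bias that more data cannot remove. We show that this bias is avoidable for Gaussian classes with arbitrary unknown means and nonsingular covariances. Suppose that every noisy label has precision and recall at least $1-\eta>1/2$, and that some classifier errs on at most a fraction $\beta$ of each clean class. If $\beta$ is below a constant depending only on $\eta$, a polynomial-time estimator attains error $O(d\sqrt{C/n})$ for $C$ classes, $d$ dimensions and $n$ examples, once each class has $\mathrm{poly}(d)\log C$ examples. This is the minimax rate for clean labels. We also identify a universal constant $\beta^*\in[0.023,0.112]$ at which a phase transition occurs. For $\beta<\beta^*$ and small enough $\eta$, the clean distribution is a Lipschitz function of the noisy one, uniformly in $C$ and $d$. For $\beta>\beta^*$, this fails at every positive noise level.

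**Index Terms**—Instance-dependent label noise, Statistic estimation, Gaussian mixtures, Phase transition.

## 1 Introduction

Annotators do not err uniformly. A blurred or atypical image is more likely to be mislabeled than a clear one, and its appearance influences which wrong label it receives. Realistic label noise therefore depends on the instance, in a way that the learner rarely knows.

One line of research in LNL estimates the clean statistics of each class and builds a Gaussian classifier from them. RoG [2] does this by removing outliers from each noisy class. NESC [3] and Per-Class Statistic Estimation (PCSE) [1] avoid selection and correct the noisy moments with a transition matrix. Luo et al. [1] leave statistic estimation under instance-dependent noise as future work.

The existing tools fall short of this goal even for Gaussian classes. Matrix correction needs the noise to be constant within a class. A method that examines each noisy class separately has worst-case bias of order $\eta$, because two Gaussians at that distance can be contaminated into the same distribution. One may also discard the labels and fit a mixture, but this requires superpolynomially many statistical queries or superpolynomial precision as the number of classes grows [10], [11].

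We propose **O**verlap-**C**orrected **S**tatistic **E**stimation (OCSE), which exploits the fact that label noise leaves the feature marginal intact. The labels supply only a rough Gaussian for each class. These Gaussians define soft weights, and the weighted moments of the features are free of label noise. They are biased only by the overlap between classes, which the model itself can compute and remove.

Our contributions, all for Gaussian classes, are as follows.

- **Estimation.** For every noise level below $1/2$ and small constant overlap, OCSE runs in polynomial time and attains the clean-label rate after a polynomial burn-in. The admissible overlap depends on neither the dimension, the number of classes nor the priors.
- **Stability.** For overlap below $\beta^*$ and small constant noise, errors in the noisy distribution are amplified by at most a constant. This gives a near-optimal, though not necessarily efficient, estimator for approximately Gaussian classes.
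- **Impossibility.** Uniform stability fails for overlap above $\beta^*$ at any positive noise level, and for noise $1/2$ at any positive overlap.

Section 2 reviews earlier work and Section 3 introduces the tools. Sections 4 and 5 give the method and the theorems, and Section 6 concludes. All proofs appear in the supplementary material.

## 2 Related Work

### 2.1 Statistic Estimation Based Methods

Loss correction [4], NESC [3] and PCSE [1] assume a class-dependent transition matrix. The matrix must be estimated consistently: with $\widehat{\mathbf T}=\mathbf I$, for example, PCSE returns the noisy statistics. We therefore do not use the claim for biased matrices in [1, Theorem 2]. Theory for instance-dependent noise usually restricts the flip probabilities pointwise and targets the classifier [5]. We restrict only their averages and target the class distributions.

### 2.2 Sample Selection and Robust Estimation

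RoG [2] treats mislabeled points as outliers. Efficient robust estimators achieve total variation error $\widetilde O(\eta)$ for small $\eta$ [6]. Ivkov and Kothari [7] obtain a list containing a rough estimate even when most points are corrupted. Their algorithm is our first step, and it is also the starting point of a recent method for unlabeled mixtures [8].

### 2.3 Learning Gaussian Mixtures

General mixtures can be learned in time $d^{f(C)}$ [9]. The statistical query lower bound is $d^{\Omega(C)}$ [10], and $d^{\Omega(\log C)}$ for uniform weights [11]. Anderson et al. [12] improve the dependence on $d$ for centered components or a common covariance, under a separation that grows with $C$.

The closest precursor of our correction step is due to Regev and Vijayaraghavan [13], who solve diagonally dominant moment equations over regions defined by initial estimates. Kwon and Caramanis [14] prove sample-optimal local convergence of EM. Both works treat spherical components, with separation $\Omega(\sqrt{\log C})$ in high dimension. We allow arbitrary covariances and need only a constant overlap bound. Inverse bounds for general finite mixtures [15] have constants that depend on the mixture, whereas we ask when the constant is uniform.

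## 3 Preliminaries

Let $X\in\mathbb R^d$ have clean label $Y\in[\![C]\!]=\{1,\dots,C\}$, where $C\ge2$. We observe $n$ independent copies of $(X,\widetilde Y)$, and $\widetilde Y$ may depend arbitrarily on $(X,Y)$. Class $j$ has prior $\pi_j>0$ and law $P_j=\mathcal N(\mu_j,\Sigma_j)$ with $\Sigma_j\succ0$.

Lower-case letters denote densities. We write $|\cdot|$ for the Euclidean or Frobenius norm and $u'$ for the conjugate exponent of $u$. The constant $K$ may change between lines and may depend on the parameters $\delta,\Lambda,\eta,\beta$, but never on $C$, $d$, $n$ or the distribution.

**TABLE 1.** Main notation.

| Notation | Interpretation |
|---|---|
| $\widetilde\pi_j,\ Q_j$ | Probability of $\widetilde Y=j$, and law of $X$ given $\widetilde Y=j$ |
| $G_j$ | A rough Gaussian estimate of $P_j$, called a *pilot* |
| $\rho(P,G)$ | The affinity $\int\sqrt{pg}\ge1-\mathrm{TV}(P,G)$ |
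| $\gamma$ | The standard Gaussian measure or density |

We measure error on the clean joint distribution and on its statistics:

$$L(\widehat P,P)=\sum_j\|\widehat\pi_j\widehat p_j-\pi_jp_j\|_1,$$

$$\mathrm{Err}(\widehat P,P)=\sum_j\Big(|\widehat\pi_j-\pi_j|+\pi_j\big|\Sigma_j^{-1/2}(\widehat\mu_j-\mu_j)\big|+\pi_j\big|\Sigma_j^{-1/2}\widehat\Sigma_j\Sigma_j^{-1/2}-I\big|\Big).$$

A *quadratic* is a polynomial of degree at most two. Under any Gaussian measure, hypercontractivity [16, Theorem 5.10] gives

$$\|q\|_{L^t}\le(t-1)\|q\|_{L^2}\qquad(t\ge2).\tag{1}$$

### 3.1 Moment Coordinates

Given a Gaussian $G$, choose coordinates in which $G=\mathcal N(0,I)$, and set

$$H(x)=\big(1,\ x,\ (xx^\top-I)/\sqrt2\big).$$

Then $\mathbb E_G(v\cdot H)^2=|v|^2$ whenever the matrix block of $v$ is symmetric. A weighted Gaussian density $\nu=a\,\mathcal N(\mu,\Sigma)$ is determined by $\theta=\int H\nu$, and we denote it by $\nu_\theta$. For $\Lambda\ge2$, let

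$$\Theta_\Lambda(G)=\{0\}\cup\{\theta:\ a>0,\ |\theta|\le\Lambda a,\ \Sigma\succeq I/\Lambda\}.$$

This is a closed convex cone. Indeed, the last constraint says that $\int(w\cdot x-t)^2\nu_\theta\ge a|w|^2/\Lambda$ for all $w,t$, which is a linear matrix inequality in $\theta$.

**Lemma 1. (Differences of Gaussians)**

*(a) If $P,G$ are Gaussian and $\rho(P,G)\ge\delta>0$, then $\mathbb E_PH\in\Theta_\Lambda(G)$ for some $\Lambda=\Lambda(\delta)$.*

*(b) There is $s=s(\Lambda)\in(1,2)$ such that, for $\theta,\theta'\in\Theta_\Lambda(G)$ and $\Delta=\nu_\theta-\nu_{\theta'}$,*

$$\|\Delta/g\|_{L^s(G)}\le K|\theta-\theta'|,\qquad|\theta-\theta'|\le K\|\Delta\|_1.\tag{2}$$

By Hölder's inequality, every measurable set $E$ then satisfies

$$\int_E|\Delta|\le K\,G(E)^{1-1/s}\|\Delta\|_1,\qquad P(E)\le K\,G(E)^{1-1/s}.\tag{3}$$

### 3.2 The Critical Overlap

We define $\beta^*$ by asking how small a set can carry half of the absolute mass of a Gaussian quadratic:

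$$\beta^*=\inf\Big\{\gamma(S):\ k\ge1,\ S\subseteq\mathbb R^k,\ q\ne0\text{ quadratic},\ \int_S|q|\,d\gamma\ge\tfrac12\int|q|\,d\gamma\Big\}.\tag{4}$$

Half-mass conditions are classical in $L^1$ recovery [17]. For linear forms, the analogous constant is the LP decoding threshold $0.239\ldots$ of Dwork, McSherry and Talwar [18].

**Lemma 2. (Gaussian quadratics)** *Under $\gamma$, every quadratic satisfies $\mathbb Eq^4\le17(\mathbb Eq^2)^2$ and $\mathbb Eq^2\le17(\mathbb E|q|)^2$. Moreover, $0.023\le\beta^*\le0.112$. If $\gamma(S)\le\beta<\beta^*$, then*

$$\int_S|q|\,d\gamma\le\Big(\frac12-\frac{\beta^*-\beta}4\Big)\int|q|\,d\gamma.\tag{5}$$

### 3.3 Two Known Estimators

**Fact 1** (Ivkov and Kothari [7], with inlier fraction $1/3$). *There are absolute constants $c_0,\delta_0>0$ and an algorithm with the following property. Its input consists of $m\ge(2d)^{c_0}$ independent draws from a Gaussian $P$, of which at most $2m/3$ have been replaced arbitrarily. With probability at least $0.99$, it returns at most $c_0$ Gaussians, one of which is within total variation $1-\delta_0$ of $P$. Its running time is polynomial in $m$ and in the bit complexity of the input and the covariance.*

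**Fact 2** (Ashtiani et al. [19]). *From $n$ draws of a density within $L^1$ distance $\zeta$ of a mixture of $C$ Gaussians, one can estimate that density to $L^1$ error $O(\zeta)+\widetilde O(d\sqrt{C/n})$ with probability $0.999$. Here $\widetilde O$ hides powers of $\log(nCd)$.*

Outside the calls to Fact 1, running time counts operations on real numbers.

## 4 Our Proposed Method

We make two assumptions.

**Assumption 1. (Noise level $\eta$)** *For every $j$, $P(\widetilde Y\ne j\mid Y=j)\le\eta$ and $P(Y\ne j\mid\widetilde Y=j)\le\eta$.*

**Assumption 2. (Overlap $\beta$)** *There are disjoint measurable sets $B_1,\dots,B_C$ with $P_j(B_j)\ge1-\beta$.*

Let $\mathcal M(\eta,\beta)$ be the set of laws of $(X,Y,\widetilde Y)$ with Gaussian classes that satisfy both assumptions.

Assumption 1 permits regions in which every label is wrong. Both $P_j$ and $Q_j$ dominate $1-\eta$ times the law of $X$ given $Y=\widetilde Y=j$. Hence, for $\eta<1/2$,

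$$\mathrm{TV}(P_j,Q_j)\le\eta,\qquad\widetilde\pi_j\ge\pi_j/2.\tag{6}$$

The sets in Assumption 2 are unknown to the learner. The assumption allows classes with equal means and different covariances, and arbitrarily many classes at a large constant spacing along a line.

**Pilots.** We apply Fact 1 to $O(\log C)$ disjoint batches with noisy label $j$, and pool the nonsingular candidates. A candidate $A$ *defeats* $A'$ if $\rho(A,A')\le\delta_1$ and $A$ has the larger density on more than half of a fresh batch. Here $\delta_1>0$ depends only on $\eta$. Any undefeated candidate serves as the pilot $G_j$. Let $H_j$ be its moment map.

**Weights.** For a positive vector $w$, define

$$\lambda_j=\frac{w_j}{\sum_lw_l},\qquad r_j(x)=\frac{\lambda_jg_j(x)}{\sum_l\lambda_lg_l(x)}.$$

We choose $w$ so that, for a small constant $b$,

$$\mathbb E_{G_j}[1-r_j]\le b\quad\text{for every }j.\tag{7}$$

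The estimated priors need not have this property, since the tails of many pilots can pile up on one class. We therefore raise the weight of any class that violates it.

**Correction.** The observable statistics are $m_j=\mathbb E[r_j(X)H_j(X)]$. A candidate $\theta=(\theta_1,\dots,\theta_C)$, with $\theta_j$ in the moment coordinates of $G_j$, predicts them to be

$$F_j(\theta)=\int r_jH_j\sum_l\nu_{\theta_l}.\tag{8}$$

The clean statistics $\theta_j^*=\pi_j\mathbb E_{P_j}H_j$ satisfy $F(\theta^*)=m$ exactly, whatever the label noise. We solve this equation over

$$\Theta=\{\theta:\ \theta_j\in\Theta_\Lambda(G_j)\text{ and }a_j\le16\lambda_j\text{ for all }j\},$$

where $a_j$ is the first coordinate of $\theta_j$. The constants $\delta_1,\Lambda,b$ are fixed in the proofs.

**Algorithm 1** Overlap-Corrected Statistic Estimation.

**Input:** A noisy sample and a bound $\eta<1/2$.

1. From the first half of the sample, compute the label frequencies $\bar\pi_j$ and the pilots $G_j$.
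2. Set $w_j=(\bar\pi_j+1/C)/2$.
3. Estimate every $\mathbb E_{G_j}[1-r_j]$ to accuracy $b/8$ by simulation. If an estimate exceeds $3b/4$, multiply one such $w_j$ by $1+b/8$ and repeat, with at most $16C/b$ updates.
4. Let $\widehat m_j$ be the average of $r_jH_j$ over the second half of the sample.
5. Starting from $\theta=0$, repeat $\lceil\log_2n\rceil$ times
$$\theta\leftarrow\Pi_\Theta\big(\theta+\widehat m-\widehat F(\theta)\big).$$
Here $\Pi_\Theta$ is Euclidean projection, and $\widehat F$ estimates (8) from $n$ fresh simulated points.

**Output:** The weighted Gaussians $\widehat\pi_j\widehat p_j=\nu_{\theta_j}$, with $\widehat P_j=G_j$ if $\theta_j=0$.

**Remark 1.** Unlike EM, OCSE freezes its weights before it reads the second half of the data. The pilots may be close to total variation distance one from the truth. Their error affects the constants but causes no asymptotic bias.

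## 5 Theoretical Analyses

### 5.1 Estimation Error Bound

We first treat Steps 2–5 as a post-processing method for pilots from any source.

**Theorem 1. (Error bound with given pilots)** *For every $\delta>0$ there are $\beta_1(\delta)>0$ and $K$ such that the following holds. Suppose that the classes are Gaussian and satisfy Assumption 2 with $\beta\le\beta_1(\delta)$. Suppose we are given Gaussians with $\rho(G_j,P_j)\ge\delta$ and a probability vector with $\bar\pi_j\ge\pi_j/4$. From $n$ independent unlabeled points, Steps 2–5 run in time $K\cdot\mathrm{poly}(n,C,d)$ and, with probability at least $0.995$, return*

$$L(\widehat P,P)+\mathrm{Err}(\widehat P,P)\le K\,d\sqrt{C/n}.\tag{9}$$

Noisy labels provide such pilots whenever $\eta<1/2$.

**Theorem 2. (Error bound under instance-dependent noise)** *There is an absolute constant $c$ such that, for every $\eta<1/2$, there are $\beta_2(\eta)>0$ and $K$ with the following property. If $P\in\mathcal M(\eta,\beta_2(\eta))$ and $n\min_j\pi_j\ge Kd^c\log C$, then Algorithm 1 satisfies (9) with probability at least $0.99$. It makes $O(C\log C)$ calls to Fact 1 and at most $K(nCd)^c$ further operations.*

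**Remark 2.** The rate in (9) cannot be improved even with clean labels. Balanced, widely separated classes give $C$ separate Gaussian problems with about $n/C$ points each, and each has minimax total variation error of order $d\sqrt{C/n}$ [20].

### 5.2 The Stability Threshold

For a known class-dependent matrix $\mathbf T$, a norm of $\mathbf T^{-1}$ bounds how much errors in the noisy distribution are amplified. Its counterpart for unknown instance-dependent noise is

$$\mathrm{cond}(\eta,\beta)=\sup_{C,d}\ \sup_{P,P'\in\mathcal M(\eta,\beta)}\frac{L(P,P')}{\|P_{X\widetilde Y}-P'_{X\widetilde Y}\|_1},$$

with the convention $0/0=0$.

**Theorem 3. (Stability)** *There are positive functions $\beta_3$ and $\eta_3$ such that $\mathrm{cond}(\eta,\beta)<\infty$ in each of the following cases:*

1. *$\eta<1/2$ and $\beta\le\beta_3(\eta)$;*
2. *$\beta<\beta^*$ and $\eta\le\eta_3(\beta)$.*

*In both cases there is an estimator, not claimed to be efficient, with the following guarantee. If the observations have a density within $L^1$ distance $\zeta$ of $P_{X\widetilde Y}$ for some $P\in\mathcal M(\eta,\beta)$, then with probability at least $0.99$,*

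$$L(\widehat P,P)\le K\zeta+K\,\widetilde O\big(d\sqrt{C/n}\big).\tag{10}$$

Thus the asymptotic bias is governed by the departure $\zeta$ from the Gaussian model, with no additive term for the noise. The next theorem shows that both $1/2$ and $\beta^*$ are sharp.

**Theorem 4. (Instability)** *If $\eta\ge1/2$ and $\beta>0$, or if $\beta>\beta^*$ and $\eta>0$, then $\mathrm{cond}(\eta,\beta)=\infty$. In these cases no estimator has a guarantee of the form $K\zeta+o(1)$, as $n\to\infty$, with $K$ independent of $C$ and $d$.*

*Moreover, let $\beta>\beta^*$ and $\eta>0$. For every $A>0$ there are $C$, $d$ and a statistic $\psi:\mathbb R^d\times[\![C]\!]\to[-1,1]$ such that the following holds for all large $n$. Every estimator of $\mathbb E\psi(X,Y)$ errs by at least $A/\sqrt n$, with probability at least $1/4$, under some $P\in\mathcal M(\eta,\beta)$.*

**Remark 3.** With clean labels, the sample average of $\psi$ has standard deviation at most $1/\sqrt n$. By Lemma 2, arbitrarily little instance-dependent noise can therefore cost an unbounded factor, even when the classes are exactly Gaussian and some classifier has 88% accuracy on each of them. The construction uses very large $C$ and $d$. It does not show that the aggregate rate (9) fails above $\beta^*$.

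## 6 Conclusion and Future Work

For Gaussian classes with small constant overlap, clean per-class statistics can be recovered under instance-dependent noise of any level below $1/2$. The recovery takes polynomial time and attains the clean-label rate. At small noise levels, stability uniform in the dimension and the number of classes holds below $\beta^*$ and fails above it.

Our efficient algorithm covers a small, unoptimized overlap rather than the whole range below $\beta^*$. The exact value of $\beta^*$, the case $\beta=\beta^*$, and the rest of the stability boundary in the $(\eta,\beta)$ plane remain open. We have not evaluated the method experimentally.

# Supplementary Material

## S1 Proof of Lemma 1

Rotate the coordinates so that $G=\mathcal N(0,I)$ and $P=\mathcal N(\mu,\mathrm{diag}(\omega_i))$. Put $D^2=|\mu|^2+\sum_i(\omega_i-1)^2$.

**Part (a).** Direct integration gives

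$$-\log\rho(P,G)=\sum_i\Big[\frac12\log\frac{1+\omega_i}{2\sqrt{\omega_i}}+\frac{\mu_i^2}{4(1+\omega_i)}\Big].\tag{11}$$

Every term is nonnegative, so $\rho\ge\delta$ confines each $\omega_i$ to a compact subinterval of $(0,\infty)$ depending only on $\delta$. On that interval, (11) is comparable to $D^2$. Thus $D\le K$, and (a) follows.

**Part (b).** In the cone, $|\mu|\le\Lambda$, $1/\Lambda\le\omega_i\le3\Lambda$ and $D\le K$. For $t=1/(6\Lambda)$,

$$\mathbb E_P(p/g)^t=\prod_i\omega_i^{-t/2}(1+t-t\omega_i)^{-1/2}\exp\frac{t(1+t)\mu_i^2}{2(1+t-t\omega_i)}\le e^{KD^2}.\tag{12}$$

The inequality holds because $1+t-t\omega_i\ge1/2$ and the logarithm of the prefactor vanishes to second order at $\omega_i=1$. Set $s=1+t/2$.

Differentiate along the segment from $\theta'$ to $\theta$, which stays in the cone. At an interior point $\nu=ap$, the derivative is $\dot\nu=qp$ for a quadratic $q$ with

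$$\mathbb E_Pq^2=\dot a^2+|\Sigma^{-1/2}a\dot\mu|^2+\tfrac12|\Sigma^{-1/2}a\dot\Sigma\,\Sigma^{-1/2}|^2.$$

Write $V=\Sigma+\mu\mu^\top-I$, so the moment vector is $(a,a\mu,aV/\sqrt2)$. Since $|\mu|,|V|\le K$, the product rule bounds $|\dot a|$, $|a\dot\mu|$, $|a\dot V|$ and then $|a\dot\Sigma|$ by $K|\theta-\theta'|$. Hence $\|q\|_{L^2(P)}\le K|\theta-\theta'|$. By Cauchy–Schwarz, (1) and (12),

$$\|\dot\nu/g\|_{L^s(G)}^s=\mathbb E_P\big[|q|^s(p/g)^{t/2}\big]\le K|\theta-\theta'|^s.$$

Integrating along the segment proves the first inequality in (2).

For the second, choose a unit $v$ with $|\theta-\theta'|=\int(v\cdot H)\Delta$, and let $u=(1+s)/2$. Hölder's inequality, (1) and interpolation between $L^1$ and $L^s$ give

$$|\theta-\theta'|\le u'\|\Delta/g\|_{L^u(G)}\le u'\|\Delta\|_1^{\vartheta}\big(K|\theta-\theta'|\big)^{1-\vartheta}$$

for some $\vartheta=\vartheta(s)\in(0,1)$. Rearranging completes the proof. □

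## S2 Proof of Lemma 2

**Moments.** Constant polynomials are trivial. Otherwise, rotate and scale so that

$$q=c+\sum_i[\alpha_i(z_i^2-1)+b_iz_i],\qquad x:=2\sum_i\alpha_i^2,\qquad\sum_ib_i^2=1-x.$$

Since $|\alpha_i|\le\sqrt{x/2}$, the third and fourth cumulants satisfy

$$|\kappa_3|=\Big|\sum_i(8\alpha_i^3+6\alpha_ib_i^2)\Big|\le\sqrt{2x}\,(3-x)\le2\sqrt2,$$

$$\kappa_4=48\sum_i(\alpha_i^4+\alpha_i^2b_i^2)\le12x(2-x)\le12.$$

Therefore $\mathbb Eq^4\le c^4+6c^2+8\sqrt2|c|+15\le17(1+c^2)^2$. The second moment bound follows from $\mathbb Eq^2\le(\mathbb E|q|)^{2/3}(\mathbb Eq^4)^{1/3}$.

**Bounds on $\beta^*$.** If $\mathbb Eq^2=1$ and $S$ is admissible in (4), then

$$\tfrac12\cdot17^{-1/2}\le\int_S|q|\,d\gamma\le17^{1/4}\gamma(S)^{3/4}.$$

Thus $\gamma(S)\ge2^{-4/3}/17>0.023$.

For the upper bound, take $q=z^2-1/4$ and $S=\{|z|>1.59\}$. Then $\gamma(S)<0.112$ and $\int_S|q|\,d\gamma>0.442$, while $\int|q|\,d\gamma<0.880$.

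**Proof of (5).** Normalize $\int|q|\,d\gamma=1$, and write $y=\int_S|q|\,d\gamma$ and $\tau=(\beta^*-\beta)/2$. Using one extra Gaussian coordinate, add to $S$ an independent fraction $\tau$ of its complement. The new set has measure below $\beta^*$, so $y+\tau(1-y)<1/2$. This gives $y<1/2$, and then $y\le1/2-\tau/2$. □

## S3 Proof of Theorem 1

Take $\Lambda$ and $s$ from Lemma 1, and put $u=(1+s)/2$. We fix $b=b(\delta)\in(0,1)$ in the second step below. Applying (3) with reference measure $P_j$, we then choose $\beta_1$ so small that $G_j(B_j^c)\le b^2/16$.

**The weights satisfy (7).** Let $e_j$ be the standard basis vectors, and define

$$\Phi(w)=\min_{f:\mathbb R^d\to\mathbb R^C}\sum_jw_j\,\mathbb E_{G_j}|e_j-f|^2.$$

Pointwise minimization shows that $f=r$ attains the minimum. Taking instead $f=e_j$ on $B_j$ and $f=0$ elsewhere gives $\Phi(w)\le(b^2/8)\sum_jw_j$.

With polynomially many simulations, all estimates in Step 3 are accurate with probability $0.999$. Suppose an update adds $t$ to $w_j$, producing new weights $w^+$ and new functions $r^+$. Before the update, $\mathbb E_{G_j}[1-r_j]\ge5b/8$. Also $r_j^+\le r_j+b/8$. Hence

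$$\Phi(w^+)\ge\Phi(w)+t\,\mathbb E_{G_j}(1-r_j^+)^2\ge\Phi(w)+tb^2/4.$$

The total added weight $W$ therefore satisfies $Wb^2/4\le(b^2/8)(1+W)$, so $W\le1$. Each update adds at least $b/(16C)$, so the loop ends within its budget. At the end, (7) holds and

$$\lambda_j\ge\frac1{4C},\qquad\lambda_j\ge\frac{\bar\pi_j}4\ge\frac{\pi_j}{16}.\tag{13}$$

In particular, $\theta^*\in\Theta$.

**The map $F-\mathrm{id}$ is a contraction.** Define

$$\|\theta\|_\lambda=\Big(\sum_j\lambda_j\big(|\theta_j|/\lambda_j\big)^u\Big)^{1/u}.$$

Since $1<u<2$,

$$\sum_j|\theta_j|\le\|\theta\|_\lambda\le\Big(\sum_j|\theta_j|^2/\lambda_j\Big)^{1/2}.\tag{14}$$

We use an exponent near one because $p_j/g_j$ need not be square integrable.

Draw $J\sim\lambda$ and $Z\sim G_J$. Given $Z$, draw $J'\sim r(Z)$ independently of $J$. Then $(J',Z)$ has the same law as $(J,Z)$.

Fix $\theta,\theta'\in\Theta$ and vectors $v_j$ with $\sum_j\lambda_j|v_j|^{u'}=1$. Set

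$$h_j=\frac{\nu_{\theta_j}-\nu_{\theta_j'}}{\lambda_jg_j},\qquad q_j=v_j\cdot H_j.$$

With all functions evaluated at $Z$, the definitions give

$$\sum_jv_j\cdot\big(F_j(\theta)-F_j(\theta')\big)=\mathbb E[q_{J'}h_J],\qquad\sum_jv_j\cdot(\theta_j-\theta_j')=\mathbb E[q_Jh_J].$$

The two integrands agree when $J=J'$. By (1), both $q_J$ and $q_{J'}$ have $L^{u'}$ norm at most $u'$. The two expectations thus differ by at most $2u'\|h_J\mathbf 1\{J\ne J'\}\|_{L^u}$. By Hölder's inequality, (7) and (2),

$$\mathbb E\big[|h_J|^u\mathbf 1\{J\ne J'\}\big]=\sum_j\lambda_j\mathbb E_{G_j}\big[|h_j|^u(1-r_j)\big]\le b^{1-u/s}\sum_j\lambda_j\|h_j\|_{L^s(G_j)}^u\le Kb^{1-u/s}\|\theta-\theta'\|_\lambda^u.$$

Taking the supremum over $v$ and choosing $b$ small yields

$$\|F(\theta)-F(\theta')-(\theta-\theta')\|_\lambda\le\tfrac12\|\theta-\theta'\|_\lambda.\tag{15}$$

**Sampling error.** For $\theta\in\Theta$, now let $h_j=\nu_{\theta_j}/(\lambda_jg_j)$. By (2) and $|\theta_j|\le16\Lambda\lambda_j$, we have $\|h_j\|_{L^s(G_j)}\le K$. In standard coordinates, $|H(x)|^2=1+(|x|^4+d)/2$, whose $L^{s'}(\gamma)$ norm is at most $Kd^2$. Consequently,

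$$\int\sum_j\frac{r_j^2|H_j|^2}{\lambda_j}\sum_l\nu_{\theta_l}\le4C\,\mathbb E\big[|H_{J'}|^2h_J\big]\le KCd^2.$$

The total mass of $\sum_l\nu_{\theta_l}$ is at most $16$. The variance formula for an average and (14) therefore give

$$\mathbb E\|\widehat m-m\|_\lambda\le Kd\sqrt{C/n},\qquad\mathbb E\|\widehat F(\theta)-F(\theta)\|_\lambda\le Kd\sqrt{C/n}.\tag{16}$$

**The iteration.** The set $\Theta$ is a product of convex sets. Its projection acts on each class separately and is nonexpansive in $\|\cdot\|_\lambda$. From $m=F(\theta^*)$, (15) and (16), the iterates satisfy

$$\mathbb E\|\theta^{(t+1)}-\theta^*\|_\lambda\le\tfrac12\,\mathbb E\|\theta^{(t)}-\theta^*\|_\lambda+Kd\sqrt{C/n}.$$

Each projection is a semidefinite program. A feasible solution accurate to $1/n$ in $\|\cdot\|_\lambda$ can be computed in polynomial time and changes only $K$. The initial error is at most $16\Lambda$. By Markov's inequality, the output satisfies $\sum_j|\theta_j-\theta_j^*|\le Kd\sqrt{C/n}$ with probability $0.999$. With (2), this bounds $L$.

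Finally, $\theta_j=\widehat\pi_j\mathbb E_{\widehat P_j}H_j$ and $|\mathbb E_{\widehat P_j}H_j|\le\Lambda$. Hence

$$|\widehat\pi_j-\pi_j|\le|\theta_j-\theta_j^*|,\qquad\pi_j\big|\mathbb E_{\widehat P_j}H_j-\mathbb E_{P_j}H_j\big|\le(1+\Lambda)|\theta_j-\theta_j^*|.$$

In the coordinates of $G_j$, both means have norm at most $\Lambda$, and $\Sigma_j\succeq I/\Lambda$. Each summand of $\mathrm{Err}$ is affine invariant, so it is at most $K|\theta_j-\theta_j^*|$. This proves (9). □

## S4 Proof of Theorem 2

By (6) and a Chernoff bound, $\bar\pi_j\ge\pi_j/4$ for all $j$ with probability $0.999$. Conditional on the labels, the points labeled $j$ are independent draws from $Q_j$. The assumption on $n$ supplies all the batches used below.

**A good candidate exists.** By (6), a batch of size $m$ can be coupled with a sample from $P_j$ so that points differ independently with probability at most $1/2$. For $m\ge100$, at most $2m/3$ points differ with probability at least $0.99$. Apply Fact 1 to $O(\log C)$ batches of size $O((2d)^{c_0})$ per class. With probability $0.999$, the pooled list of every class $j$ contains a candidate $A$ with $\rho(A,P_j)\ge\delta_0$.

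**An undefeated candidate is a valid pilot.** Let $A'$ satisfy $\rho(A,A')\le\delta_1$, and let $E$ be the set where $A$ has strictly larger density. Then $A(E^c)\le\delta_1$. By (3), a small enough $\delta_1=\delta_1(\eta)$ ensures that $P_j(E^c)\le(1-2\eta)/4$. Hence

$$Q_j(E)\ge1-\eta-\frac{1-2\eta}4=\frac12+\frac{1-2\eta}4.$$

With fresh batches of size $K\log C$, all such sets contain a strict majority of their batch, simultaneously with probability $0.999$. Thus $A$ defeats every such $A'$ and is itself undefeated. It follows that $G_j$ exists and $\rho(A,G_j)>\delta_1$.

Now let $E=\{p_j>g_j\}$. Both $G_j(E)$ and $P_j(E^c)$ are at most $\rho(P_j,G_j)$. Applying (3) to $A$, with reference measures $G_j$ and $P_j$, gives

$$1=A(E)+A(E^c)\le K\rho(P_j,G_j)^{1-1/s},$$

where $K$ and $s$ depend only on $\eta$. Therefore $\rho(P_j,G_j)\ge\delta(\eta)>0$.

The second half of the sample is independent of the pilots. Theorem 1 completes the proof with $\beta_2(\eta)=\beta_1(\delta(\eta))$. □

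## S5 Proof of Theorem 3

**A bound for one class.** In each case we find $\tau\in(2\eta,1)$ and $c>0$ with the following property. If $P,P'$ are Gaussian, $\mathrm{TV}(P,P')\le\tau$, $a,a'\ge0$ and $P(S)\le\beta$, then $\Delta=ap-a'p'$ satisfies

$$\int_S|\Delta|\le(\tfrac12-c)\|\Delta\|_1.\tag{17}$$

In case 1, take $\tau=\eta+1/2$. Then $\rho(P,P')\ge1-\tau$. For small $\beta$, inequality (3) with $G=P$ gives (17) with $c=1/4$.

In case 2, write $p'/p=e^f$, where $f$ is a quadratic. Then

$$\Delta=qp-a'(e^f-1-f)p,\qquad q=a-a'-a'f.$$

Since $e^f-1-f\ge0$, the remainder has $L^1$ norm exactly $a'\,\mathrm{KL}(P\|P')$. Choose coordinates with $P=\mathcal N(0,I)$ and $P'=\mathcal N(\mu,\mathrm{diag}(\omega_i))$, and define $D$ as in Section S1. By (11), $D\to0$ as $\tau\to0$, uniformly in $d$. For $D\le1/2$, both

$$\mathrm{KL}(P\|P')=\frac12\sum_i\Big(\frac{1+\mu_i^2}{\omega_i}-1+\log\omega_i\Big)\quad\text{and}\quad\mathrm{Var}_Pf=\sum_i\frac{(\omega_i-1)^2/2+\mu_i^2}{\omega_i^2}$$

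are within absolute constant factors of $D^2$. Lemma 2 gives $\|qp\|_1\ge a'\sqrt{\mathrm{Var}_Pf/17}$. Therefore

$$\|\Delta-qp\|_1\le O(D)\,\|qp\|_1.$$

Together with (5), this proves (17) with $c=(\beta^*-\beta)/8$ for small $\tau=\tau(\beta)$. Set $\eta_3(\beta)=\tau/3$.

**Summing over classes.** Let $P,P'\in\mathcal M(\eta,\beta)$, and define

$$\Delta_j=\pi_jp_j-\pi_j'p_j',\qquad\varepsilon_j=\sup_E\big|P(X\in E,\widetilde Y=j)-P'(X\in E,\widetilde Y=j)\big|,$$

where $E$ ranges over the sets $\{q>0\}$ with $q$ quadratic. Call $j$ *far* if $\mathrm{TV}(P_j,P_j')>\tau$, and *near* otherwise.

For a far class, take $E=\{p_j>p_j'\}$. By (6) and $|\widetilde\pi_j-\widetilde\pi_j'|\le\varepsilon_j$,

$$\tau-2\eta\le Q_j(E)-Q_j'(E)\le\frac{2\varepsilon_j}{\max(\widetilde\pi_j,\widetilde\pi_j')}.$$

Using (6) again, $\|\Delta_j\|_1\le\pi_j+\pi_j'\le8\varepsilon_j/(\tau-2\eta)$.

For the near classes, use the sets $B_j$ of $P$ and test against $\sum_{j\text{ near}}\mathbf 1_{B_j}\,\mathrm{sign}(\Delta_j)$, which is bounded by one. By (17),

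$$\Big\|\sum_{j\text{ near}}\Delta_j\Big\|_1\ge\sum_{j\text{ near}}\Big(\int_{B_j}|\Delta_j|-\int_{B_j^c}|\Delta_j|\Big)\ge2c\sum_{j\text{ near}}\|\Delta_j\|_1.$$

The sum of all the $\Delta_j$ is the difference of the feature marginals. Combining the two bounds gives

$$L(P,P')\le K\Big(\|P_X-P_X'\|_1+\sum_j\varepsilon_j\Big).\tag{18}$$

The bracket is at most $2\|P_{X\widetilde Y}-P'_{X\widetilde Y}\|_1$, so $\mathrm{cond}(\eta,\beta)<\infty$.

**The estimator.** Let $\widehat f$ be the estimate of the feature density from Fact 2, and let $R_n$ be the empirical law of the observations. Choose $\widehat P\in\mathcal M(\eta,\beta)$ to minimize, within $1/n$,

$$\|\widehat P_X-\widehat f\|_1+\sum_j\sup_E\big|(\widehat P_{X\widetilde Y}-R_n)(E\times\{j\})\big|.$$

The sum over $j$ is at most twice the largest discrepancy over sets $\bigcup_jE_j\times\{j\}$. These sets have VC dimension at most $C\binom{d+2}2$. By the VC inequality and Fact 2, the objective at $P$ is $O(\zeta)+\widetilde O(d\sqrt{C/n})$ with probability $0.99$. The triangle inequality and (18) prove (10). □

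## S6 Proof of Theorem 4

For $\eta\ge1/2$, take two balanced, sufficiently separated classes and independent uniform noisy labels. Swapping the classes changes the clean law but not the observed one.

For the rest of the proof, fix $\eta>0$ and $\beta>\beta^*$. By monotonicity we may assume $\beta\le1/2$. We construct perturbations of the classes that are individually large but almost cancel in the marginal.

### S6.1 A cancellation step

A *system* is a finite family $(p_j,q_j,B_j)$ in some Euclidean space. Here the $p_j$ are Gaussian densities, the $q_j$ are nonzero quadratics, and the $B_j$ are disjoint sets with $P_j(B_j)>1-\beta$. Its *mass* is $W=\sum_j\|q_jp_j\|_1$ and its *residual* is $U=\sum_jq_jp_j$.

**Lemma 3.** *There is $\vartheta<1$, depending only on $\beta$, such that every system can be replaced by one with mass at least $W$ and residual norm at most $\vartheta\|U\|_1$.*

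We add new classes whose misclassified parts cancel $U$. Above $\beta^*$, these parts can carry more than half of a perturbation, so the new classes leave a smaller residual than they remove. The averaging step is a second-moment argument in the spirit of soft covering [21].

*Proof.* We may assume $U\ne0$.

**Choice of a quadratic.** By (4), there are a quadratic $q$ on some $\mathbb R^k$ with $\int|q|\,d\gamma=1$ and a set of measure below $\beta$ that carries at least half of this integral. Enlarge the set slightly so that it is open and carries more than half, and delete the zero set of $q$.

By the Vitali covering theorem, we can find disjoint closed balls $D_1,\dots,D_M$ and $\epsilon\in(0,1)$ with these properties:

- Their union $S$ satisfies $\gamma(S)<\beta$.
- On each $D_i$, the quadratic $q$ has a constant sign $\varsigma_i\in\{-1,1\}$.
- The union $S_0$ of the concentric balls shrunk by the factor $1-\epsilon$ satisfies $\alpha:=\int_{S_0}|q|\,d\gamma>1/2$.

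These choices depend only on $\beta$. Fix $\epsilon'>0$ such that $\vartheta:=(1-\alpha)/\alpha+2\epsilon'<1$.

**Approximation of the residual.** Convolve $U$ with a narrow Gaussian and discretize the convolution. This gives Gaussian densities $f_1,\dots,f_T$ and nonzero reals $w_t$ with

$$\sum_t|w_t|\le\|U\|_1,\qquad\Big\|U-\sum_tw_tf_t\Big\|_1\le\epsilon'\|U\|_1.\tag{19}$$

**New coordinates.** If $D_i$ has center $c_i$ and radius $R_i$, let $\varphi_i$ be the density of $\mathcal N(c_i,\sigma^2R_i^2I)$. Put

$$\varphi=\frac1M\sum_i\varphi_i,\qquad\varphi^\pm=\frac1M\sum_i\varsigma_i\varphi_i.$$

Let $N$ be the least multiple of $T$ above $\exp((1-\epsilon)/(2\sigma^2))$. As $\sigma\to0$, the mass of $\varphi_i$ outside $D_i$ is $\exp(-(1+o(1))/(2\sigma^2))$. On $S_0$, the density $\varphi$ is at least a constant times $\exp(-(1-\epsilon)^2/(2\sigma^2))$. Hence

$$N\max_i\int_{D_i^c}\varphi_i\to0,\qquad N\inf_{S_0}\varphi\to\infty.\tag{20}$$

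Append coordinates $y_1,\dots,y_N\in\mathbb R^k$ to the old variable $x$, and split their indices into $T$ equal groups $I_t$.

**The new system.** There are two kinds of classes.

*First kind.* For each old class $j$ and each $(i_1,\dots,i_N)\in[\![M]\!]^N$, take the density, quadratic and set

$$p_j(x)\prod_l\varphi_{i_l}(y_l),\qquad q_j(x)\prod_l\frac{\varsigma_{i_l}}M,\qquad B_j\times\prod_lD_{i_l}.$$

*Second kind.* For each $t$, each $l\in I_t$ and each $(i_h)_{h\ne l}$, take

$$f_t(x)\gamma(y_l)\prod_{h\ne l}\varphi_{i_h}(y_h),\qquad-\frac{w_tT}{\alpha N}\,q(y_l)\prod_{h\ne l}\frac{\varsigma_{i_h}}M,\qquad\{y_l\notin S,\ y_h\in D_{i_h}\text{ for }h\ne l\}.$$

Sets of the first kind have every $y_l$ in $S$. Sets of the second kind have exactly one coordinate outside $S$, and that coordinate identifies $l$. Thus all the sets are disjoint.

By (20), their probabilities under their own classes tend uniformly to $P_j(B_j)$ and $1-\gamma(S)$, respectively. For small $\sigma$, all of them exceed $1-\beta$. The classes of the first kind alone have total mass $W$.

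**The new residual.** Write $\Psi_0=\prod_l\varphi^\pm(y_l)$. The residual equals

$$U\otimes\Psi_0-\sum_t\frac{w_t}\alpha f_t\otimes\Psi_t,\qquad\Psi_t=\frac TN\sum_{l\in I_t}q(y_l)\gamma(y_l)\prod_{h\ne l}\varphi^\pm(y_h).\tag{21}$$

We claim that

$$\|\Psi_t-\alpha\Psi_0\|_1\le1-\alpha+o(1).\tag{22}$$

By (20), conditioning each $\varphi_i$ on $D_i$ changes $\Psi_t$ and $\Psi_0$ by $o(1)$ in $L^1$. Make this replacement, after which $\varphi^\pm=\mathrm{sign}(q)\,\varphi$.

Split $q\gamma$ into its restrictions to $S_0^c$ and $S_0$. The first contributes at most $1-\alpha$ in norm. The second contributes

$$\Psi_0\cdot\frac TN\sum_{l\in I_t}V(y_l),\qquad V=\frac{|q|\gamma\mathbf 1_{S_0}}\varphi.$$

Under the probability density $|\Psi_0|$, the variables $V(y_l)$ are independent and nonnegative, with mean $\alpha$. By (20), $\sup V=o(N)$. Their average has variance at most $T\alpha\sup V/N=o(1)$, which proves (22).

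By (19), (22) and $\|\Psi_0\|_1\le1$, the norm of (21) is at most

$$\Big(\epsilon'+\frac{1-\alpha}\alpha+o(1)\Big)\|U\|_1.$$

This is at most $\vartheta\|U\|_1$ for small $\sigma$. □

### S6.2 From systems to noisy distributions

Start from one Gaussian with quadratic $1$ and set $\mathbb R$. For any $\kappa\in(0,1/4)$, iterating Lemma 3 gives a system with $\|U\|_1\le\kappa W$.

Let $P^0$ have these classes, with priors $\pi_j=\|q_jp_j\|_1/W$. Under $P^0$, define

$$\xi(x,j)=\frac{q_j(x)}{W\pi_j},\qquad\bar\xi(X)=\mathbb E[\xi(X,Y)\mid X].$$

Then $\mathbb E_{P_j}|\xi(\cdot,j)|=1$ for every $j$, while

$$|\mathbb E\xi|\le\mathbb E|\bar\xi|=\|U\|_1/W\le\kappa.$$

Let $P^t_{XY}\propto e^{t\xi}P^0_{XY}$. For small $t>0$ its classes are Gaussian. They satisfy Assumption 2 because the inequalities defining a system are strict.

Under $P^t$, given $X=x$, draw $\widetilde Y$ from the posterior $P^0(Y=\cdot\mid x)$, maximally coupled with $Y$. The flip probability tends to zero with $t$, and the priors stay bounded away from zero. Hence $P^t\in\mathcal M(\eta,\beta)$ for all small $t\ge0$.

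The conditional law of $\widetilde Y$ given $X$ does not depend on $t$. Differentiating at zero therefore gives

$$L(P^t,P^0)=t\,\mathbb E|\xi-\mathbb E\xi|+o(t)\ge(1-\kappa)t+o(t),$$

$$\|P^t_{X\widetilde Y}-P^0_{X\widetilde Y}\|_1=t\,\mathbb E|\bar\xi-\mathbb E\xi|+o(t)\le2\kappa t+o(t).$$

Since $\kappa$ is arbitrary, $\mathrm{cond}(\eta,\beta)=\infty$.

Suppose an estimator had error $K\zeta+o(1)$ with a uniform $K$. Draw data from any $P\in\mathcal M(\eta,\beta)$, and apply the guarantee to both $P$ and any other $P'\in\mathcal M(\eta,\beta)$. Letting $n\to\infty$ gives $L(P,P')\le K\|P_{X\widetilde Y}-P'_{X\widetilde Y}\|_1$. This contradicts $\mathrm{cond}(\eta,\beta)=\infty$ in both cases of the theorem.

### S6.3 A single bounded statistic

Take $\psi=\mathrm{sign}(\xi)$. For small $t$,

$$\mathbb E_{P^t}\psi-\mathbb E_{P^0}\psi=t\,\mathrm{Cov}(\psi,\xi)+o(t)\ge t/2.$$

Exponential families are differentiable in quadratic mean, and this property passes to marginals, with the conditional expectation as score [22]. The observed family therefore has Fisher information $\mathrm{Var}(\bar\xi)$ at zero. Lemma 2 gives $\mathbb E\xi^4\le17^3$, so

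$$\mathrm{Var}(\bar\xi)\le(\mathbb E|\bar\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}\le17\kappa^{2/3}.$$

For small $t$, the observed densities consequently satisfy

$$\int\big(\sqrt{p^t}-\sqrt{p^0}\big)^2=\tfrac14t^2\,\mathrm{Var}(\bar\xi)+o(t^2)\le5\kappa^{2/3}t^2.$$

Set $t=\kappa^{-1/3}/(5\sqrt n)$. For large $n$, the laws of the two samples are within total variation $1/\sqrt5<1/2$. By the two-point testing bound, every estimator of $\mathbb E\psi$ errs by at least

$$\frac t4=\frac{\kappa^{-1/3}}{20\sqrt n}$$

with probability at least $1/4$, under $P^0$ or under $P^t$. Choosing $\kappa\le(20A)^{-3}$ completes the proof. □
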